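# No Better Than a Coin: Catastrophic Overfitting in Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

In the taxonomy of Mallinar et al. (2022), a binary classifier overfits *catastrophically* if its test error tends to $1/2$. Their examples of catastrophic methods are critically-parameterized regression and kernel regression with a fast-decaying spectrum. The evidence for both concerns squared error, which can diverge while nearly all predicted signs are correct. We prove that both methods are catastrophic as classifiers, at every positive noise level and with no universality assumption. For an arbitrary feature map and an arbitrary input distribution, *every* linear model with $(1+o(1))n$ parameters that interpolates $n$ noisy labels has test error $1/2+o(1)$. Our rate is optimal up to a logarithm. We deduce the same limit for the Gaussian kernel, in every fixed dimension and for every bounded, compactly supported density. On the torus of dimension at least three, it holds for all radial spectra that decay regularly and faster than every powerlaw, and it fails for powerlaws at small noise. The common cause is the Upper Bound Theorem for convex polytopes.

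## 1 Introduction

Mallinar et al. (2022) sort learning procedures by their risk as the sample size $n$ grows on a fixed distribution. A procedure is benign if the limit is Bayes-optimal, catastrophic if it is worthless, and tempered otherwise. "Worthless" means infinite mean squared error (MSE) in regression and the error of random guessing in classification. They place critically-parameterized regression and Gaussian kernel regression (KR) in the catastrophic class. Assuming that eigenfunctions behave like independent Gaussians, they also argue that any spectrum decaying faster than a powerlaw is catastrophic.

All of this concerns MSE. A predictor can have enormous MSE because of a few narrow spikes and still classify almost perfectly. Experiments seem to point in that direction. Gaussian kernel interpolants classify noisy data well (Belkin et al., 2018), and they look tempered in the MNIST experiment of Mallinar et al., who attribute this to the limited sample size. So it has remained unclear whether these methods really fall to the level of guessing.

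We show that they do, for a reason that is independent of the data. A hyperplane through $D$ independent random points in $D$ dimensions nearly bisects their distribution. Otherwise the convex hull of a larger sample would have more facets than any polytope can have. An interpolant with few spare parameters is essentially such a hyperplane, so it exceeds the label half of the time. When both labels can occur at every input, this forces it above $+1$ on half of the inputs and below $-1$ on the other half, regardless of the target.

### 1.1 Summary of Contributions

Section 2 gives definitions. In Section 3 we prove that all interpolants in a nearly critically-parameterized linear model are at chance, assuming only label noise. We also treat least squares just below the interpolation threshold. In Section 4 we prove that KR is at chance for the Gaussian kernel and for fast-decaying spectra, including the spectrum $\lambda_i\sim i^{-\log i}$ considered by Mallinar et al. In regression, the same arguments show that the error diverges at a *typical* input. Sections 5 and 6 discuss the results, and the appendices contain all proofs.

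### 1.2 Relation to Prior Work

The closest work is that of Holzmüller (2021), who shows that ridgeless regression with any nondegenerate feature map has a peak in expected MSE at the interpolation threshold. Muthukumar et al. (2020) and Ghosh and Belkin (2023) give MSE lower bounds that apply to all linear interpolants. Such bounds do not control classification error. Indeed, the regime can depend on the loss (Muthukumar et al., 2021; Joshi et al., 2024). Peaks in classification error have been computed in solvable models with independent features since Opper et al. (1990). To our knowledge, Theorem 1 is the first such result for general features.

For kernels in fixed dimension, Rakhlin and Zhai (2019), Buchholz (2022), Beaglehole et al. (2023) and Haas et al. (2023) prove inconsistency in MSE, which does not separate tempered from catastrophic behavior. Fast spectral decay is studied by Cheng et al. (2024) for sub-Gaussian features and by Medvedev et al. (2024) under the universality assumption. Karvonen and Oates (2026) discuss failures of the Gaussian kernel in numerics and uncertainty quantification. Our results concern the actual kernels and identify the limiting classification error.

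Our main tool is the Upper Bound Theorem (McMullen, 1970), combined with the sampling argument of Clarkson and Shor (1989). Its connection with random points was developed by Wagner and Welzl (2001). The comparison of Gaussian and polynomial interpolation is familiar from the flat limit (Driscoll and Fornberg, 2002). We also use submatrices of maximal volume, as in Goreinov and Tyrtyshnikov (2001).

## 2 Prediction at Chance

### 2.1 Definitions

We observe $n$ i.i.d. samples $(x_i,y_i)$ from a distribution $\mathcal D$ on $\mathcal X\times\{\pm1\}$ with input marginal $\mu$. We call $\mathcal D$ **$p$-noisy**, for $p>0$, if each label has conditional probability at least $p$ at almost every input. Nothing else is assumed about the labels. The test error of a real function $f$ is
$$R(f)=\Pr(yf(x)\le0).$$
A procedure with output $\hat f_n$ is catastrophic if $\mathcal R_n:=\mathbb E R(\hat f_n)\to1/2$.

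We say that $g$ is **within $t$ of chance** if
$$\Pr(yg(x)\le-1)\ge\tfrac12-t\quad\text{and}\quad\Pr(yg(x)\ge1)\ge\tfrac12-t .$$
This property is stable under perturbation. For every $f$, including $f=g$, it implies
$$|R(f)-\tfrac12|\le t+\mu(|f-g|\ge1).\tag{1}$$

A **linear model** is a $D$-dimensional vector space $V$ of measurable functions on $\mathcal X$, chosen before sampling. A function *fits* a sample if $f(x_i)=y_i$, and it *interpolates* if it fits all samples. A set of samples is **$V$-independent** if evaluation at its inputs gives linearly independent functionals on $V$.

### 2.2 Noise Profiles

Suppose the labels of a deterministic target are flipped with probability $p<1/2$. The error against clean labels is then $(R(f)-p)/(1-2p)$, and its limit as a function of $p$ is the *noise profile*. In the catastrophic cases below, the profile equals $1/2$ for every $p\in(0,1/2)$.

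## 3 Overfitting in Critically-Parameterized Regression

Write
$$t_n(k)=C\sqrt{\frac{k\log(e+n/k)}{pn}},$$
where $C$ is a sufficiently large absolute constant.

**Theorem 1 (Critical models are at chance).** *Let $\mathcal D$ be $p$-noisy and let $V$ be any linear model of dimension $D$.*

*(a) Let $D\ge n$, $\delta\in(0,1)$ and $k=D-n+\lceil p^{-1}\log(2/\delta)\rceil$. With probability at least $1-\delta$, every interpolant in $V$ is within $t_n(k)$ of chance.*

*(b) Let $D\le n$, and suppose that $D$ samples are almost surely $V$-independent. Then least squares over $V$ satisfies $|\mathcal R_n-\frac12|\le t_n(n+1-D)$.*

The proof is in Appendix A. The theorem has several consequences.

- **No implicit bias helps.** Clause (a) covers even an interpolant chosen with full knowledge of $\mathcal D$.
- **No architecture helps.** It covers polynomials, random features, frozen pretrained features and linearized networks. For fixed $p$, a union bound also allows $V$ to be selected from $e^{o(n)}$ candidates after seeing the data.
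- **The rate is optimal up to the logarithm.** Take the target $+1$ with flip probability $p\le1/4$. Let the features be a constant and $D-1$ independent standard Gaussians, with $D/n\to\gamma>1$. Use the intercept $1-2p$ and fit the centered labels with minimum norm. The squared norm of the weights tends to $4p(1-p)/(\gamma-1)$. The clean error therefore tends to $\Phi\big(-(1-2p)\sqrt{(\gamma-1)/(4p(1-p))}\big)$, where $\Phi$ is the normal distribution function. For $\gamma-1\le p$, this differs from $1/2$ by order $\sqrt{(\gamma-1)/p}$.

## 4 Overfitting in Kernel Regression

Ridgeless KR returns $\hat f_n(x)=K(x,X)K(X,X)^{-1}\mathbf y$, where $X$ and $\mathbf y$ collect the training inputs and labels. This is the interpolant of least RKHS norm $\|\cdot\|_K$. It has infinitely many parameters. We will show that fast spectral decay makes it behave like a model with only $(1+o(1))n$ of them.

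**Theorem 2 (Gaussian KR).** *Let $d\ge1$, let $\mu$ have a bounded density on a cube in $\mathbb R^d$ or on the sphere $\mathcal S^d$, and let $\mathcal D$ be $p$-noisy. Let $\hat f_{n,w}$ be ridgeless KR with kernel $e^{-\|x-x'\|^2/w^2}$. If $w_nn^{1/(2d)}\to\infty$, then*
$$\sup_{w\ge w_n}\big|R(\hat f_{n,w})-\tfrac12\big|\to0\quad\text{in probability.}$$

Thus every fixed bandwidth is catastrophic, as is every data-dependent choice in this range. The density need not be bounded below.

To vary the spectrum freely, take $\mu$ uniform on the torus $\mathbb T^d=(\mathbb R/\mathbb Z)^d$ and
$$K(x,x')=\sum_{\xi\in\mathbb Z^d}\lambda(|\xi|)\,e^{2\pi i\xi\cdot(x-x')}.$$
Here $\lambda$ is positive, nonincreasing, and continuously differentiable for large arguments. Its *local exponent* is $s(r)=-r\lambda'(r)/\lambda(r)$. Recall that $s$ is *regularly varying* with index $\beta$ if $s(tr)/s(r)\to t^\beta$ as $r\to\infty$, for each $t>0$. The *powerlaw kernel* with exponent $\alpha>1$ has $\lambda(r)=(1+r^2)^{-d\alpha/2}$, so its ordered eigenvalues satisfy $\lambda_i\asymp i^{-\alpha}$.

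**Theorem 3 (The spectral boundary).** *Let $d\ge3$ and let $\mathcal D$ be $p$-noisy, with uniform inputs on $\mathbb T^d$.*

*(a) If $s$ is regularly varying and $s(r)\to\infty$, then $R(\hat f_n)\to1/2$ in probability.*

*(b) For powerlaw kernels, $\lim_{\alpha\to\infty}\limsup_{n\to\infty}|\mathcal R_n-\frac12|=0$.*

*(c) For a fixed powerlaw kernel and the target $+1$ with flip probability $p$, $\lim_{p\to0}\limsup_{n\to\infty}\mathcal R_n=0$.*

Clause (a) includes $\lambda_i\sim i^{-\log\log i}$, $\lambda_i\sim i^{-\log i}$, and $\lambda(r)=e^{-r^\beta}$ for every $\beta>0$. Clause (c) shows that the condition $s\to\infty$ cannot be dropped. The boundary predicted by Mallinar et al. for MSE is therefore also where arbitrarily small noise starts to destroy a classifier.

The method also strengthens the meaning of catastrophe in regression.

**Corollary 4.** *Suppose instead that $y=f^*(x)+\eta$, with $f^*$ bounded and independent noise $\eta\sim\mathcal N(0,\sigma^2)$, $\sigma>0$. Let $\hat f_n$ be any interpolant in a linear model with $n\le D=(1+o(1))n$, or KR as in Theorem 2 or Theorem 3(a). Then $\mu(|\hat f_n-f^*|\le B)\to0$ in probability for every $B<\infty$.*

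In particular, the median error diverges. Theorem 2 is proved in Appendix B, and Theorem 3 and Corollary 4 in Appendix C.

## 5 Limitations

Our results concern two classes and methods that fit label *values*, as training with the square loss does. They do not apply to classifiers that only match signs, or to networks with unrestricted feature learning. Theorem 3 requires uniform inputs and $d\ge3$. Theorems 2 and 3 are asymptotic, and in high dimension the required sample size may be far beyond practical reach. They are therefore compatible with the experiments cited in Section 1.

## 6 Conclusion

Both methods that Mallinar et al. list as catastrophic are catastrophic in the classification sense. Their failure affects typical predictions, and it occurs at every positive noise level. For linear models it follows from a parameter count alone. For kernels, the universality assumption can be replaced by a bound on one scalar quantity (Proposition 9), which gives a route to further domains and kernels.

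## A Proof of Theorem 1: Critical Models

We use the Upper Bound Theorem in dual form (McMullen, 1970). A $D$-dimensional polytope with at most $D+j$ facets has at most
$$\binom{\lfloor D/2\rfloor+j}{j}+\binom{\lceil D/2\rceil-1+j}{j}\le2\binom{\lfloor D/2\rfloor+j}{j}\tag{2}$$
vertices.

In the next two statements labels may be real. For a law $Q$ of triples $(x,y,\zeta)\in\mathcal X\times\mathbb R\times\{\pm1\}$, define
$$Q[f]=Q\big(\zeta(f(x)-y)>0\big).$$

**Lemma 5 (Bisection).** *Let $\dim V=D$, $1\le k\le D$ and $0<t\le1$. Draw $r=D-k$ i.i.d. samples from $Q$. Let $A$ be the event that they are $V$-independent and are fitted by some $f\in V$ with $Q[f]>(1+t)/2$. Then*
$$\Pr(A)\le3(2eD/k)^ke^{-t^2D/9}.$$

*Proof.* Put $M=\lfloor tD/3\rfloor$. If $M\le k$ the bound exceeds one, so assume $j=M-k\ge1$. Draw $M$ further samples, giving $D+j$ in total. Let $\phi:\mathcal X\to\mathbb R^D$ list a basis of $V$, and set $Z_i=\zeta_i(\phi(x_i),-y_i)\in\mathbb R^{D+1}$.

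Let $E$ be the event that $Z_1,\dots,Z_r$ are linearly independent and that some $\theta$ is orthogonal to them and has positive inner product with the other $M$ vectors. On $A$, we may try the coefficient vector of $f$, followed by $1$, as $\theta$. Hence
$$\Pr(E)\ge\Pr(A)\,\big((1+t)/2\big)^M.\tag{3}$$

We now bound $\Pr(E)$ from above. The event is an open condition on $(Z_i)$. By adding small Gaussian perturbations and applying Fatou's lemma, we may assume that any $D+1$ of the $Z_i$ are linearly independent.

The cone $\mathcal C=\{\theta:\langle\theta,Z_i\rangle\ge0\text{ for all }i\}$ is then pointed. At a nonzero point of $\mathcal C$, at most $D$ constraints are tight, and they are linearly independent. So $\mathcal C$ is either $\{0\}$ or a cone over a $D$-dimensional polytope with at most $D+j$ facets. Each extreme ray has exactly $D$ tight constraints. By (2) and exchangeability, a given set of $D$ indices is the tight set of an extreme ray with probability at most
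$$2\binom{\lfloor D/2\rfloor+j}{j}\Big/\binom{D+j}{j}\le2\prod_{i=1}^j\frac{D/2+i}{D+i}\le2^{1-j}e^{M^2/D}.$$

On $E$, the face where the first $r$ constraints are tight is nonzero, so it contains an extreme ray. The tight set of this ray consists of those $r$ indices and $k$ of the other $M$. Thus $\Pr(E)\le\binom Mk2^{1+k-M}e^{M^2/D}$. With (3), this gives
$$\Pr(A)\le2(2eD/k)^k\exp\big(M^2/D-M\log(1+t)\big).$$
Since $M/D\le t/3$ and $\log(1+t)\ge2t/3$, the exponent is at most $-Mt/3\le-t^2D/9+1/3$. ∎

**Proposition 6.** *Let $D\ge n$ and $1\le k\le n/2$. Suppose the $(x,y)$-marginal $Q_0$ of $Q$ satisfies $pQ_0\le\mathcal D$ as measures. With probability at least $1-\delta$, every $f\in V$ that fits a $V$-independent set of $D-k$ training samples satisfies*
$$Q[f]\le\tfrac12+t,\qquad t=C\sqrt{\frac{k\log(en/k)+\log(1/\delta)}{pn}}.$$
*If $\mathcal D$ is $p$-noisy, then with probability at least $1-2\delta$ every such $f$ is within $t$ of chance.*

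*Proof.* We may assume that $r=D-k\le n$. Since $r\ge n-k\ge n/2$, there are at most $(en/k)^k$ index sets of size $r$. Fix one.

Write $\mathcal D=pQ_0+(1-p)Q_1$. Generate each sample by marking it with probability $p$, then drawing it from $Q$ if it is marked and from $Q_1$ otherwise. By Chernoff's bound, the number $r'$ of marked samples in the set is at least $pn/4$, except with probability $e^{-pn/16}$.

Condition on the marks and on the unmarked samples in the set. We need only consider the case where these samples are $V$-independent. The functions fitting them then form an affine space $f_0+V'$ with $\dim V'=r'+k\le2n$. The whole set is $V$-independent exactly when its marked part is $V'$-independent.

Apply Lemma 5 to $V'$ with labels $y-f_0(x)$, and sum over index sets. For $u\le1$, the probability that some admissible $f$ has $Q[f]>(1+u)/2$ is at most
$$(en/k)^k\Big(e^{-pn/16}+3(4en/k)^ke^{-u^2pn/36}\Big)\le4(4en/k)^{2k}e^{-u^2pn/36}.$$
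Taking $u=2t$ proves the first claim, which is trivial if $t>1/2$.

For the second claim, let $(x,y)\sim\mathcal D$. Let $Q^-$ be the law of $(x,-y,y)$ and $Q^+$ the law of $(x,y,-y)$. Both satisfy the domination condition, because $\mathcal D$ is $p$-noisy. Moreover,
$$Q^-[f]=\Pr(yf(x)>-1),\qquad Q^+[f]=\Pr(yf(x)<1).\tag{4}$$
Applying the first claim to both laws finishes the proof. ∎

***Clause (a).*** The claim is trivial if $k>n/2$. Call a sample *dependent* if its evaluation functional lies in the span of the earlier ones. If an interpolant exists, each dependent label must equal a value determined by the inputs and the earlier labels. Each such equality has conditional probability at most $1-p$.

Put $J=\lceil p^{-1}\log(2/\delta)\rceil$. The probability that an interpolant exists and at least $J$ samples are dependent is at most $(1-p)^J\le\delta/2$. Outside this event, every interpolant fits a $V$-independent set of size $n-J=D-k$. Apply Proposition 6 with $\delta/4$, noting that $\log(4/\delta)\le2k$. ∎

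***Clause (b).*** We use the following result of Wagner and Welzl (2001), in the form of Hayakawa et al. (2021, Theorem 8). If $D+1$ i.i.d. vectors in $\mathbb R^D$ are such that any $D$ are almost surely linearly independent, then their convex hull contains $0$ with probability at most $2^{-D}$.

Draw $N=n+1$ samples, and put $k=N-D$ and $L=k\log(e+n/k)$. We may assume that $L\le pN/4$. Fix $Q\in\{Q^-,Q^+\}$ and mark the samples as above. Set $h_i=\zeta_i$ on marked samples and $h_i=0$ on the others.

For each set $S$ of $D+1$ indices, the vectors $(\phi(x_i))_{i\in S}$ have a unique linear dependence up to scale, and all its coefficients are nonzero. Let $(s_i)_{i\in S}$ be their signs. For $0<u\le1/2$, multiply each $\phi(x_i)$ by a conditionally independent random sign of mean $uh_i$. The resulting vectors are i.i.d. Their convex hull contains $0$ exactly when the random signs equal $s$ or $-s$. Hence
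$$\mathbb E\Big[\prod_{i\in S}(1+uh_is_i)+\prod_{i\in S}(1-uh_is_i)\Big]\le2 .$$

Let $W=\max_S|\sum_{i\in S}h_is_i|$. Use $1+v\ge e^{v-v^2}$ for $|v|\le1/2$, sum over $S$, and apply Jensen's inequality. This gives
$$u\,\mathbb EW-u^2pN\le\log\Big(2\binom N{k-1}\Big)\le CL.$$
With $u=\sqrt{L/(pN)}$ we obtain $\mathbb EW\le C\sqrt{pNL}$.

Let $e$ be the least-squares residual vector on all $N$ samples. It lies in the $k$-dimensional space $\{v:\sum_iv_i\phi(x_i)=0\}$. This space contains a vector $v$ with exactly $D+1$ nonzero entries and $v_ie_i\ge0$ for all $i$. If $e\ne0$, take an extreme ray of its intersection with a closed orthant containing $e$. If $e=0$, take any dependence among $D+1$ samples.

Let $\hat f^{(i)}$ be the least-squares fit without sample $i$. By the leave-one-out identity, $y_i-\hat f^{(i)}(x_i)$ is a positive multiple of $e_i$. So if $h_i(\hat f^{(i)}(x_i)-y_i)>0$, then either $v_i=0$ or $h_i\operatorname{sign}v_i=-1$. There are at most $k+\frac12\sum_ih_i^2+\frac12W$ such indices, and their expected number is $pN\,\mathbb EQ[\hat f_n]$. Therefore
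$$\mathbb EQ[\hat f_n]\le\tfrac12+C\sqrt{L/(pN)}.$$
The clause follows from (4). ∎

## B Proof of Theorem 2: Gaussian KR

We construct polynomials of nearly minimal degree that equal one at a given sample and vanish at all others.

In the two lemmas, $\mathcal X$ is a cube, the sphere, or the torus embedded in $\mathbb R^{2d}$ by sines and cosines, and $\mu$ has a bounded density. Constants may depend on $\mathcal X$ and on the density bound. Let $\mathcal P_m$ be the polynomials of degree at most $m$ restricted to $\mathcal X$, so that $\dim\mathcal P_m\sim c_{\mathcal X}m^d$. Let $m_k\le Ck^{1/d}$ be the least $m$ with $\dim\mathcal P_m>k$.

The Remez inequality of Brudnyi and Ganzburg (1973) states that
$$\sup_G|q|\le(4d|G|/|E|)^m\sup_E|q|$$
for a polynomial $q$ of degree $m$, a convex body $G\subset\mathbb R^d$ and a measurable set $E\subset G$. It implies $\mu(|q|\le t\|q\|_\infty)\le Ct^{2c/m}$ for nonzero $q\in\mathcal P_m$ and some $c>0$. On the cube this is immediate. On the sphere and torus, use a bounded number of stereographic charts, each containing a maximizer of $|q|$. In each chart, $q$ is a polynomial of degree at most $Cm$ divided by a factor in $[1,C^m]$. Integrating the tail bound gives
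$$\mathbb E_\mu|q|^{-c/m}\le C_0\|q\|_\infty^{-c/m}.\tag{5}$$

**Lemma 7.** *Let $e_1,\dots,e_k$ be real or complex functions with $e_a(x_0)=0$ and $\|e_a\|_\infty\le2$. Suppose that $\Delta=|\det(e_a(x_j))_{j,a\le k}|>0$, and let $1\le l\le k$. Then some $q=1+\sum_ac_ae_a$ is nonzero at fewer than $l$ of the points $x_1,\dots,x_k$ and satisfies*
$$\|q\|_\infty\le3k^2\big((2k)^k/\Delta\big)^{1/l}.$$

*Proof.* Let $\Delta_r\le(2k)^k$ be the largest modulus of an $r\times r$ minor, with $\Delta_0=1$. The ratios $\Delta_{r-1}/\Delta_r$ for $k-l<r\le k$ have product $\Delta_{k-l}/\Delta$. So one of them is at most $((2k)^k/\Delta)^{1/l}$. For that $r$, solve $q(x_j)=0$ on the rows of a maximal minor, using only its columns. Cramer's rule gives $|c_a|\le r\Delta_{r-1}/\Delta_r$. ∎

**Lemma 8.** *Fix $x_0$ and draw $x_1,\dots,x_N$ i.i.d. from $\mu$. There is a random variable $Y\ge1$ with $\mathbb EY\le2$ such that the following hold almost surely, for all $1\le k\le N$ and all subsets $B$ of these $N$ points.*

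*(i) If $|B|=k$ and $1\le l\le k$, then some $q\in\mathcal P_{m_k}$ with $q(x_0)=1$ is nonzero at fewer than $l$ points of $B$, and*
$$\log\|q\|_\infty\le Ck^{1/d}l^{-1}\big(k\log(eN/k)+\log Y\big).$$

*(ii) If $|B|\le k$ and $J\ge0$, then some $q$ of degree at most $Ck^{1/d}$ with $q(x_0)=1$ is nonzero at no more than $J$ points of $B$, and*
$$\log\|q\|_\infty\le Ck^{1/d}\log(eN/k)+\kappa\log Y.$$
*Here $\kappa=C\log(2N)$. If $d\ge2$ and $J\ge1$, one may instead take $\kappa=CJ^{-1/2}$.*

*Proof.* Take $k$ elements of an Auerbach basis of $\mathcal P_{m_k}$ modulo constants, with the quotient of the sup norm. Choose representatives $e_a$ that vanish at $x_0$. Then $\|e_a\|_\infty\le2$ and $\|\sum_ac_ae_a\|_\infty\ge\max_a|c_a|$.

For a fixed index set $B$ of size $k$, let $\Delta_B$ be the determinant in Lemma 7. The ratio of its $j$th and $(j-1)$th leading principal minors is the value, at the $j$th point, of a polynomial $e_j+\sum_{a<j}c_ae_a$. This polynomial depends only on the earlier points and has sup norm at least one. Applying (5) successively gives $\mathbb E\Delta_B^{-c/m_k}\le C_0^k$. Define
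$$Y=1+\sum_{k=1}^N\ \sum_{|B|=k}\Big(\frac{k}{2eC_0N}\Big)^k\Delta_B^{-c/m_k}.$$
Then $\mathbb EY\le2$, and $\log(1/\Delta_B)\le Cm_k(k\log(eN/k)+\log Y)$ for all $B$. Lemma 7 now gives (i).

For (ii), apply (i) repeatedly to the remaining points, with $l$ equal to half their number rounded up. Stop when at most $J$ points remain, and multiply the polynomials. The successive sizes $k_j>J$ satisfy $k_0\le k$ and $k_{j+1}\le k_j/2$. So the degrees sum to at most $Ck^{1/d}$, and the logarithms of the norms sum to at most
$$C\sum_jk_j^{1/d}\log(eN/k_j)+C\log Y\sum_jk_j^{1/d-1}.$$
The $j$th term of the first sum is at most $Ck^{1/d}\log(eN/k)\,2^{-j/(2d)}$. The second sum has at most $\log_2(2N)$ terms, each at most one. For $d\ge2$ it is also dominated by a geometric series with sum at most $CJ^{-1/2}$. ∎

**Proof of Theorem 2.** Fix a small $\varepsilon>0$. Put $m=m_{n-1}\asymp n^{1/d}$, $m'=\lfloor(1+\varepsilon)m\rfloor$ and $m''=\lfloor(1+2\varepsilon)m\rfloor$.

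*Cardinal polynomials.* Apply Lemma 8 with each $x_i$ in the role of $x_0$ and the other inputs as the $N=n-1$ points. With probability at least $1-2/n$, all $n$ variables $Y$ are at most $n^2$. Use (i) on all $N$ points with $l=\lceil\gamma n\rceil$, and then (ii) with $J=0$ on those that remain. If $\gamma=\gamma(\varepsilon)$ is small, the products $q_i$ satisfy
$$q_i\in\mathcal P_{m'},\qquad q_i(x_j)=\delta_{ij},\qquad\|q_i\|_\infty\le e^{C_\varepsilon m}.\tag{6}$$

*The norm of the interpolant.* Put $A=2/w^2$, $\omega(x)=e^{-A\|x\|^2/2}$ and $u=\sqrt{m/A}$. Then $u\to\infty$ uniformly over $w\ge w_n$. The Gaussian RKHS consists of the functions $f=\omega\sum_\nu c_\nu x^\nu$, summed over multi-indices, for which
$$\|f\|_K^2=\sum_\nu c_\nu^2\,\nu!/A^{|\nu|}<\infty.$$
Every $q\in\mathcal P_{m'}$ has a representative whose coefficients have absolute sum at most $e^{Cm}\|q\|_\infty$. On the sphere, use the harmonic extension to the ball. Also $\nu!/A^{|\nu|}\le(2u^2)^{m'}$ for $|\nu|\le m'$, and $1/\omega\le e^{Cm}$ on $\mathcal X$. Comparing $\hat f=\hat f_{n,w}$ with the interpolant $\omega\sum_iy_iq_i/\omega(x_i)$ gives
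$$\|\hat f\|_K\le e^{C_\varepsilon m}u^{m'}.$$

*Reduction to a critical model.* By Cauchy–Schwarz, $\hat f$ extends to an entire function with $|\hat f(z)|\le\|\hat f\|_Ke^{A\|z\|^2}$. For $x\in\mathcal X$, apply Cauchy's estimate to $t\mapsto\hat f(tx)$ on the circle $|t|=u$. It shows that the Taylor polynomial $F$ of $\hat f$ of degree $m''$ satisfies
$$\|\hat f-F\|_\infty\le\|\hat f\|_Ke^{Cm}u^{-m''}\le e^{C_\varepsilon m}u^{m'-m''}.$$

Define $g=F+\sum_i(\hat f-F)(x_i)\,q_i\in\mathcal P_{m''}$. This function interpolates. By (6), the samples are $\mathcal P_{m''}$-independent. Since $u\to\infty$ and $m''-m'\ge\varepsilon m-1$, we also have $\|g-\hat f\|_\infty\to0$ uniformly in $w$.

The space $\mathcal P_{m''}$ does not depend on $w$, and its dimension is $((1+2\varepsilon)^d+o(1))n$. Proposition 6 and (1) give, with probability tending to one,
$$\sup_{w\ge w_n}|R(\hat f_{n,w})-\tfrac12|\le C\sqrt{\varepsilon\log(1/\varepsilon)/p}.$$
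Since $\varepsilon$ was arbitrary, the theorem follows. ∎

## C Proof of Theorem 3: The Spectral Boundary

### C.1 A Criterion for General Kernels

Let $K$ be any Mercer kernel with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ under $\mu$. For $\Lambda>0$, let $\tilde K$ have the same eigenfunctions and the capped eigenvalues $\tilde\lambda_i=\min(1,\lambda_i/\Lambda)$. Put
$$G=\tilde K(X,X),\qquad T=\mathbb E\operatorname{tr}G^{-1},\qquad\tau^2=\tilde\lambda_{D+1}+\frac1n\sum_{i>D}\tilde\lambda_i .$$

**Proposition 9.** *Let $\mathcal D$ be $p$-noisy, $0<\varepsilon\le1/16$, $n\ge1/\varepsilon$, $n\le D\le(1+\varepsilon)n$ and $T<\infty$. With probability at least $1-6\varepsilon$, ridgeless KR satisfies*
$$|R(\hat f_n)-\tfrac12|\le C\sqrt{\varepsilon\log(1/\varepsilon)/p}+C_\varepsilon(1+T)^2\tau^2,$$
*where $C$ is absolute and $C_\varepsilon$ depends only on $\varepsilon$.*

*Proof.* By enlarging $C_\varepsilon$, we may assume that $\tau<1$ and $\tau^2T\le\varepsilon^4/2$.

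*Step 1: the norm.* We claim that
$$\mathbb E\,\mathbf y^\top G^{-1}\mathbf y\le\mathbb E\sum_iy_i^2(G^{-1})_{ii}=T.\tag{7}$$
Fix $i\ne j$ and condition on the other samples. Let $\Sigma$ be the Schur complement of the kernel $\tilde K$ with respect to those samples, and put $\varrho=\Sigma_{ij}/\sqrt{\Sigma_{ii}\Sigma_{jj}}$. Inverting a $2\times2$ matrix gives
$$y_iy_j(G^{-1})_{ij}=-\sum_{l\ge0}\frac{y_iy_j\,\varrho^{2l+1}}{\sqrt{\Sigma_{ii}\Sigma_{jj}}}.$$
Each summand is a positive semidefinite kernel evaluated at two i.i.d. samples, so its mean is nonnegative. The absolute sum is $|y_iy_j(G^{-1})_{ij}|$, which is integrable because $T<\infty$. This proves (7).

*Step 2: the tail.* Let $V$ be the span of the first $D$ eigenfunctions. Split $\hat f_n=f_V+u$ and $G=G_V+G_\perp$ accordingly. Since $K\succeq\Lambda\tilde K$ and the tail is not capped,
$$\|u\|_{\tilde K}^2\le\Lambda\|\hat f_n\|_K^2\le\mathbf y^\top G^{-1}\mathbf y.$$
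Every $v\perp V$ satisfies $\|v\|_{L^2}\le\tau\|v\|_{\tilde K}$. Symmetrization and contraction therefore give
$$\mathbb E\sup_{v\perp V,\ \|v\|_{\tilde K}\le1}\frac1n\sum_i|v(x_i)|\le\tau+2\Big(\frac1n\sum_{i>D}\tilde\lambda_i\Big)^{1/2}\le3\tau.\tag{8}$$
By Markov's inequality, with probability at least $1-4\varepsilon$, the supremum in (8) is at most $3\tau/\varepsilon$ and
$$\|u\|_{\tilde K}^2\le T/\varepsilon,\qquad\operatorname{tr}G^{-1}\le T/\varepsilon,\qquad\operatorname{tr}G_\perp\le n^2\tau^2/\varepsilon .$$
On this event, $|u(x_i)|\le3\tau\sqrt T\varepsilon^{-5/2}$ on a set $S_0$ of at least $(1-\varepsilon)n$ indices.

*Step 3: a well-conditioned subsample.* At most $\varepsilon n$ eigenvalues of $G$ are below $\varepsilon^2n/T$. At most $\varepsilon n$ eigenvalues of $G_\perp$ exceed $n\tau^2/\varepsilon^2\le\varepsilon^2n/(2T)$. By Weyl's inequalities and interlacing, the submatrix of $G_V$ on $S_0$ dominates $\frac{\varepsilon^2n}{2T}\Pi$, where $\Pi$ is an orthogonal projection of rank $r\ge(1-3\varepsilon)n$.

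We now use restricted invertibility (Spielman and Srivastava, 2012). An $N\times N$ orthogonal projection of rank $r$ has a principal submatrix of size at least $\lfloor(1-\varepsilon)^2r\rfloor$ whose least eigenvalue is at least $\varepsilon^2r/N$. So there is a set $S\subset S_0$ with $|S|\ge(1-6\varepsilon)n$ on which $G_V$ has least eigenvalue at least $\varepsilon^4n/(4T)$. In particular, $S$ is $V$-independent.

*Step 4: correction.* Let $v\in V$ be the function of least $\tilde K$-norm that agrees with $u$ on $S$. Then
$$\|v\|_{L^2}^2\le\|v\|_{\tilde K}^2\le\frac{4T}{\varepsilon^4n}\sum_{i\in S}u(x_i)^2\le36\,\varepsilon^{-9}T^2\tau^2.$$
The function $g=f_V+v\in V$ fits $S$, and $\|g-\hat f_n\|_{L^2}^2\le C_\varepsilon(1+T)^2\tau^2$. Apply Proposition 6 with $k=\lceil7\varepsilon n\rceil$ and $\delta=\varepsilon$, and then apply (1). ∎

### C.2 Cardinal Functions on the Torus

Let $v_d$ be the volume of the unit ball in $\mathbb R^d$, and fix $a$ with $d/(d+1)<a<1$.

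**Lemma 10.** *Let $d\ge3$ and let $x_1,\dots,x_N$ be i.i.d. uniform on $\mathbb T^d$. There is a random trigonometric polynomial $q$ with $q(0)=1$ and $q(x_j)=0$ for all $j$, such that its frequencies have length at most $(N/v_d)^{1/d}+CN^{1/(d+1)}$ and*
$$\mathbb E\|q\|_\infty^2\le C\exp(CN^{a/d}).$$

*Proof.* We begin with a negative-moment bound. Let $z$ be uniform on the unit circle, $z_0\in\mathbb C$ and $0\le u\le1/2$. Then
$$\mathbb E|z-z_0|^{-u}\le\frac{\Gamma(1-u)}{\Gamma(1-u/2)^2}\le e^{Cu^2}.$$
For $|z_0|\le1$, this follows from Parseval's identity for the binomial series of $(1-z_0\bar z)^{-u/2}$. For $|z_0|>1$, use $|z-z_0|\ge|1-z/z_0|$.

By Hölder's inequality, a monic polynomial $P$ of degree at most $j$ then satisfies $\mathbb E|P(z)|^{-\theta}\le e^{Cj^2\theta^2}$ whenever $0\le j\theta\le1/2$. Now let $P$ be a nonzero polynomial with integer coefficients in $M$ independent such variables, of degree at most $j$ in each. Integrate out one variable at a time, passing each time to the leading coefficient. The last coefficient is a nonzero integer, so
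$$\mathbb E|P|^{-\theta}\le e^{CMj^2\theta^2}.\tag{9}$$

We take $q=q_1q_2q_3$. For bounded $N$, the construction of $q_3$ alone suffices, so assume that $N$ is large.

*First factor.* Let $\xi_1,\dots,\xi_N$ be the shortest nonzero vectors of $\mathbb Z^d$. Their lengths are at most $m=(N/v_d)^{1/d}+C$. Apply Lemma 7 to the functions $e^{2\pi i\xi_j\cdot x}-1$, with $l=\lceil N^{d/(d+1)}\rceil$, to obtain $q_1$.

These functions are linearly independent. So, up to a monomial factor, their determinant is a nonzero integer polynomial in $dN$ circle variables, of degree at most $2m$ in each. For $d\ge3$, we have $m/l\to0$ and $Nm^2/l^2\le CN^{1/(d+1)}$. By (9) with $\theta=20/l$,
$$\mathbb E\|q_1\|_\infty^{20}\le(3N^2)^{20}(2N)^{20N/l}e^{CNm^2/l^2}\le\exp(CN^{a/d}).$$

*Second factor.* Fewer than $l$ points remain. Apply Lemma 8(ii) to them, with a constant $J$ so large that $\kappa\le1/20$. The resulting $q_2$ has degree at most $CN^{1/(d+1)}$, and $\mathbb E\|q_2\|_\infty^{20}\le\exp(CN^{a/d})$.

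*Third factor.* At most $J$ points remain. Work in the embedding in $\mathbb R^{2d}$, and let $x_0$ be the image of $0$. Let $q_3$ be the product, over the remaining points, of the affine functions
$$\langle x-x_j,\,x_0-x_j\rangle/\|x_0-x_j\|^2.$$
Each has sup norm at most $C/\|x_0-x_j\|$, which has a finite moment of order $5/2$ because $d\ge3$. Summing over all sets of at most $J$ points gives $\mathbb E\|q_3\|_\infty^{5/2}\le CN^J$.

Hölder's inequality with exponents $10$, $10$ and $5/4$ completes the proof. ∎

### C.3 Completing the Proofs

Fix a small $\varepsilon>0$. Define $\rho$ by $v_d\rho^d=n$, and write $s=s(\rho)$. Set $\Lambda=\lambda((1+\varepsilon)\rho)$, and let $D\sim(1+2\varepsilon)^dn$ be the number of frequencies with $|\xi|\le(1+2\varepsilon)\rho$. We first show that, for some $b\in(a,1)$ and all large $n$,
$$T\le C\exp(Cs^{a/b}).\tag{10}$$
This holds under the hypothesis of clause (a). It also holds for every powerlaw kernel, with $b$ and $C$ independent of $\alpha$.

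By translation invariance we may take $x_1=0$. We have $(G^{-1})_{11}\le\|\psi\|_{\tilde K}^2$ for every $\psi$ that equals one at $x_1$ and vanishes at the other inputs. Hence $T\le n\,\mathbb E\|\psi\|_{\tilde K}^2$.

*Index $\beta\ge1$.* Choose any $b\in(a,1)$, so that eventually $s\ge\rho^b$. Take $\psi=q$ from Lemma 10 with $N=n-1$. Its frequencies eventually lie within radius $(1+\varepsilon)\rho$, where $\tilde\lambda=1$. Thus $\|\psi\|_{\tilde K}\le\|q\|_\infty$ and $T\le Cn\exp(C\rho^a)$, which gives (10).

*Index $\beta<1$, including powerlaws.* Choose $b\in(\max(a,\beta),1)$. Potter's bound (Bingham et al., 1987, Theorem 1.5.6) gives $s(r)\le2s\cdot(r/\rho)^b$ for all $r\ge\rho$, once $\rho$ is large. For powerlaw kernels this holds directly when $\rho\ge1$. Put $L=(3s)^{1/b}$ and $\ell=L/\rho$, so that eventually $L\ge1$ and $\ell\le1$. Integrating $s(r)/r$ gives
$$\frac1{\tilde\lambda(|\xi|)}\le\exp\Big(3s\big((|\xi|-\rho)_+/\rho\big)^b\Big)=\exp\big((\ell|\xi|-L)_+^b\big).\tag{11}$$

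Let $N$ be the number of other inputs in the box of side $\ell$ centered at $0$. It is binomial, with mean at most $\bar N=n\ell^d=v_dL^d$. Given $N$, these inputs are i.i.d. uniform in the box. Rescale the box to the unit torus and take $q$ from Lemma 10.

Fix a Gevrey cutoff $\chi$ supported in $(-\frac12,\frac12)^d$, with $\chi(0)=1$ and $|\hat\chi(z)|\le Ce^{-|z|^b}$. Such a cutoff exists because $b<1$. Then $\psi(x)=\chi(x/\ell)q(x/\ell)$ takes the required values, and
$$\hat\psi(\xi)=\ell^d\sum_\nu\hat q(\nu)\,\hat\chi(\ell\xi-\nu).$$
We have the three elementary bounds
$$(\ell|\xi|-L)_+^b\le|\ell\xi-\nu|^b+(|\nu|-L)_+^b,\qquad\sum_\xi e^{-|\ell\xi-\nu|^b}\le C\ell^{-d},$$
$$\Big(\sum_\nu|\hat q(\nu)|\Big)^2\le C(N+1)\|q\|_\infty^2.$$
Put $U=((N/v_d)^{1/d}-L)_+$. These bounds, (11), and the triangle inequality over $\nu$ yield
$$\|\psi\|_{\tilde K}^2\le C\ell^d(N+1)\|q\|_\infty^2\exp\big((U+CN^{1/(d+1)})^b\big).$$
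Since $N^{a/d}\le C(L^a+U)$, Lemma 10 gives $T\le C\bar Ne^{CL^a}\,\mathbb Ee^{CU}$.

By concavity, $CU\le\theta(N-\bar N)_+$ with $\theta=C'L^{1-d}$. Therefore
$$\mathbb Ee^{CU}\le1+\exp\big(\bar N(e^\theta-1-\theta)\big)\le C,$$
because $\theta$ and $\bar N\theta^2$ are bounded. This proves (10).

***Clauses (a) and (b).*** Regular variation holds uniformly on compact ranges of ratios. So $s(r)\ge s/2$ on $[\rho,2\rho]$ for large $n$, and hence $\lambda((1+2\varepsilon)\rho)\le e^{-c_\varepsilon s}\Lambda$. Beyond that radius, $s(r)\ge d+1$ eventually, both in clause (a) and for powerlaws with $\alpha\ge2$. The tail therefore decays at least like $r^{-d-1}$, which gives $\tau^2\le Ce^{-c_\varepsilon s}$. With (10),
$$(1+T)^2\tau^2\le C\exp\big(Cs^{a/b}-c_\varepsilon s\big).$$

In clause (a), the right side tends to zero as $n\to\infty$. In clause (b), $s\to d\alpha$, so it tends to zero as $n\to\infty$ and then $\alpha\to\infty$. Apply Proposition 9 with $3d\varepsilon$ in place of $\varepsilon$, and finally let $\varepsilon\to0$. ∎

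***Clause (c).*** Constants may now depend on $\alpha$. By (10), $\mathbb E\operatorname{tr}K(X,X)^{-1}\le T/\Lambda\le Cn^\alpha$. Hence
$$\mathbb E\|\hat f_n\|_K^2\le\|1\|_K^2+4p\,\mathbb E\operatorname{tr}K(X,X)^{-1}\le C(1+pn^\alpha).$$
For large $n$, it follows that $\|\hat f_n\|_K^2\le C\sqrt p\,n^\alpha$ with probability at least $1-\sqrt p$.

Fix $\gamma\in(0,1)$ and split $\hat f_n=f_V+u$, where $V$ is now spanned by the first $\lceil\gamma n\rceil$ eigenfunctions. By the argument for (8), applied to $K$, the population and sample means of $|u|$ on this event have expectation at most $Cp^{1/4}\gamma^{-\alpha/2}$.

A test error requires $yf_V(x)\le1/2$ or $|u(x)|\ge1/2$. On the training sample, the first condition implies the second. The sets $\{(x,y):yg(x)\le1/2\}$, for $g\in V$, have VC dimension at most $\dim V+1$. Uniform convergence therefore gives
$$\limsup_{n\to\infty}\mathcal R_n\le\sqrt p+C\sqrt\gamma+Cp^{1/4}\gamma^{-\alpha/2}.$$
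Let $p\to0$ and then $\gamma\to0$. ∎

**Proof of Corollary 4.** In each case, the proofs above provide a function $g\in V$ that fits a $V$-independent set of $D-k$ samples. Both $k/n$ and $\mu(|g-\hat f_n|\ge1)$ can be made arbitrarily small, with probability arbitrarily close to one. Three observations justify this for Gaussian noise.

- In a linear model, a dependent label almost surely cannot be fitted, so we may take $g=\hat f_n$.
- In Appendix B, it suffices that $\max_i|y_i|\le n$, which holds with probability tending to one.
- In (7), the bound becomes $(\|f^*\|_\infty^2+\sigma^2)T$.

Apply Proposition 6 with $p=\Phi(-(B+1)/\sigma)$, with $Q_0$ equal to $\mathcal D$ conditioned on $\eta\le-B-1$, and with $\zeta=1$. This gives $\mu(g-f^*\le-B-1)\ge\frac12-t$. The symmetric choice gives $\mu(g-f^*\ge B+1)\ge\frac12-t$. Thus
$$\mu(|\hat f_n-f^*|\le B)\le2t+\mu(|g-\hat f_n|\ge1),$$
and both terms can be made arbitrarily small. ∎
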